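# A short proof of the radius bound for connected maximum coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connected maximum coverage problem asks for at most $k$ nodes of an undirected graph that induce a connected subgraph and whose associated sets have the largest union. Hochbaum and Rao obtained the approximation factor $\max\{(1-1/e)(1/r-1/k),\,1/k\}$, where $r\ge 1$ is the radius of an optimal solution. We prove this bound, for their algorithm, by a single loop invariant. The proof uses no auxiliary optimization problem and no earlier approximation theorem. The same invariant, with a short count of distances, gives the larger factor $1-e^{-1/r}$ for a greedy algorithm that selects paths by gain per node. Both results hold for monotone submodular objectives with $f(\emptyset)=0$ that are given by a value oracle.

*Keywords:* Approximation algorithms; Connected maximum coverage; Submodular maximization; Greedy algorithm

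## 1. Introduction

The subject of this note is the connected maximum coverage problem, in which the nodes of a graph carry sets and a small connected group of nodes is to cover as many elements as possible. Vandin et al. [1] used the problem to search for mutated pathways in cancer. In that application the graph is a gene interaction network, and the set of a gene consists of the patients in whom it is mutated.

Formally, we are given a connected undirected graph $G=(V,E)$, a subset $S_v$ of a finite universe for each $v\in V$, and an integer $1\le k\le |V|$. A nonempty set $X\subseteq V$ is *feasible* if $|X|\le k$ and $X$ induces a connected subgraph. We seek a feasible set that maximizes $f(X)=|\bigcup_{v\in X}S_v|$.

On a complete graph this is the maximum coverage problem. There the greedy algorithm has factor $1-1/e$ [2,3], and no larger constant is attainable in polynomial time unless P = NP [4]. For general graphs, let $r_{\rm OPT}\ge1$ be the radius of the subgraph induced by an optimal solution. Vandin et al. [1] proved the factor $1/(c\,r_{\rm OPT})$, with $c=(2e-1)/(e-1)$. Hochbaum and Rao [5] improved it to

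$$\max\left\{\Big(1-\frac1e\Big)\Big(\frac1{r_{\rm OPT}}-\frac1k\Big),\ \frac1k\right\}\tag{1}$$

with their *Bounded Radius Algorithm*. For their faster *Greedy Path Algorithm* they proved the corresponding bound with the radius of $G$ in place of $r_{\rm OPT}$. They extended both results to monotone submodular objectives.

In related work, Kuo et al. [6] obtained the factor $\Omega(1/\sqrt k)$ by joining greedily selected nodes to a root with shortest paths. Cervenjak et al. [7] obtained $\varepsilon^3/(16(1+2\varepsilon)^3r_{\rm OPT}^{\varepsilon})$ for each fixed $\varepsilon\in(0,1]$ by a recursive algorithm. For $\varepsilon<1$ this is better than the bounds discussed here once the radius is large. It never exceeds $1/432$, however, so it does not imply (1).

Our main contribution is a direct proof of the guarantees in [5], for the same algorithms and with the same running times. The proof is one induction: the distance in value from the optimum decays exponentially in the number of nodes used. Recurrences of this kind are classical. The one used here is that of Nemhauser et al. [2], and measuring the decay against the budget spent goes back to Wolsey [8] and Khuller et al. [9]. The simplification comes from applying the recurrence directly to the connected optimum, which makes all the intermediate problems of [5] unnecessary.

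A second contribution is the factor $1-e^{-1/r_{\rm OPT}}$, which exceeds both terms of (1). It is obtained in Section 4.3 for the gain-per-node rule of [1], and is not needed for the proof of (1).

## 2. Preliminaries and notation

We write $n=|V|$, $m=|E|$, and $N\ge1$ for the size of the universe. As in [5], the union of two sets and its size are computed in $O(N)$ time.

The *distance* $d(u,v)$ is the number of edges on a shortest path from $u$ to $v$ in $G$. The *radius* of a connected graph is the least $r$ such that some node, called a *center*, is within distance $r$ of all nodes of that graph. The radius of $G$ is denoted by $R$. Given a breadth-first search (BFS) tree rooted at $u$, we let $P_v$ be the node set of the tree path from $u$ to $v$, ends included. Thus $|P_v\setminus\{u\}|=d(u,v)$.

Fix any optimal solution $V^*$. Let $z^*=f(V^*)$, and let $r_{\rm OPT}$ be the radius of the subgraph induced by $V^*$, so that $r_{\rm OPT}<k$. For $X\subseteq V$ and $v\in V$, define the *deficit* of $X$ and the *gain* of $v$ by

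$$\Delta(X)=z^*-f(X),\qquad f(v\mid X)=f(X\cup\{v\})-f(X).$$

All ties are broken arbitrarily.

## 3. The inequality for maximum coverage

The function $f$ is nondecreasing and $f(\emptyset)=0$. The only other property that we use is the following standard inequality [2].

**Lemma 1.** *For every $X\subseteq V$, we have $\Delta(X)\le\sum_{v\in V^*}f(v\mid X)$.*

**Proof.** At least $\Delta(X)$ elements are covered by $V^*$ and not by $X$. Each of them is counted in the sum. □

## 4. Approximation bounds for the connected maximum coverage problem

### 4.1. The greedy path algorithm

Algorithm 1 is the procedure of [5], written for an arbitrary root and depth.

**Algorithm 1.** Greedy path procedure.

> **Input** A root $u$ and an integer $r\ge1$.
>
> Let $B=\{v: d(u,v)\le r\}$, and let $T$ be a BFS tree of $B$ rooted at $u$. Set $X\leftarrow\{u\}$.
>
> **while** $|X|\le k-r$ and $X\ne B$ **do**
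>
> &emsp; Choose a leaf $\ell\notin X$ of $T$ that maximizes $f(X\cup P_\ell)$, and set $X\leftarrow X\cup P_\ell$.
>
> **Output** $X$.

The set $X$ is a union of paths from the root, and an iteration adds at most $r$ nodes. Hence $X$ is always feasible. If $v\in B\setminus X$, then no descendant of $v$ is in $X$, so $v$ lies on one of the candidate paths $P_\ell$.

**Theorem 1.** *Suppose that $1\le r<k$ and that every node of $V^*$ is within distance $r$ of $u$. Then the output $X$ of Algorithm 1 satisfies*

$$f(X)\ \ge\ \Big(1-\frac1e\Big)\Big(\frac1r-\frac1k\Big)z^*.$$

**Proof.** We show that the algorithm maintains

$$\Delta(X)\le z^*e^{-(|X|-1)/(kr)}.\tag{2}$$

This holds for $X=\{u\}$. Consider an iteration that takes $X$ to $X'$. Every $v\in V^*$ lies in $X$ or on a candidate path, so $f(X')-f(X)\ge f(v\mid X)$. By Lemma 1, $f(X')-f(X)\ge\Delta(X)/k$. Since $0\le 1-1/k\le e^{-1/k}$ and $|X'|\le|X|+r$, we get

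$$\Delta(X')\le\Big(1-\frac1k\Big)\Delta(X)\le z^*e^{-(|X|+r-1)/(kr)}\le z^*e^{-(|X'|-1)/(kr)},$$

which proves (2).

At termination, either $X=B\supseteq V^*$ and $f(X)\ge z^*$, or $|X|-1\ge k-r$. In the latter case (2) gives $f(X)\ge(1-e^{-x})z^*$, where $x=1/r-1/k\in[0,1]$. By concavity, $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$. □

The Greedy Path Algorithm of [5] takes $u$ to be a center of $G$ and $r=R$. Then $B=V$, and for $1\le R<k$ Theorem 1 gives the factor $(1-1/e)(1/R-1/k)$. This is Theorem 2 of [5]. For $R\ge k$ that factor is not positive, and there is nothing to prove.

**Complexity:** There are at most $k$ iterations. In each of them all the values $f(X\cup P_v)$ are found by going down $T$, with one set union per node. A run therefore takes $O(m+knN)$ time. Including the $n$ searches that locate a center, the total is $O(n(m+kN))$.

### 4.2. The bounded radius algorithm

The Bounded Radius Algorithm runs Algorithm 1 for every $u\in V$ and every $r=1,\dots,k$, and returns the best set found. (The pseudocode in [5] has $R$ in the loop test. We use the trial radius $r$, in keeping with the description given there.)

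**Theorem 2** ([5])**.** *If $r_{\rm OPT}\ge1$, the Bounded Radius Algorithm attains the factor (1). If $r_{\rm OPT}=0$, it returns an optimal solution.*

**Proof.** If $r_{\rm OPT}\ge1$, Theorem 1 applies to the run in which $r=r_{\rm OPT}$ and $u$ is a center of the subgraph induced by $V^*$. This gives the first term of (1).

By Lemma 1 with $X=\emptyset$, some node $v$ has $f(\{v\})\ge z^*/|V^*|$, and any run rooted at $v$ returns a set containing $v$. This gives the second term. It also gives optimality when $|V^*|=1$. □

**Complexity:** The $n$ searches and $nk$ runs take $O(nm+k^2n^2N)=O(k^2n^2N)$ time.

### 4.3. An improved bound from selection by gain per node

The quantity $kr$ in (2) charges distance $r$ for every node of $V^*$. If paths are selected by gain per added node, the true distances can be charged instead, and no trial radius is needed. This selection rule is due to Vandin et al. [1]. Our claims concern the version written out below.

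**Algorithm 2.** Gain-per-node algorithm.

> **for** $u\in V$ **do**
>
> &emsp; Build a BFS tree of $G$ rooted at $u$. Set $X\leftarrow\{u\}$.
>
> &emsp; **while** some $v\notin X$ has $|X\cup P_v|\le k$ **do**
>
> &emsp;&emsp; Choose such a $v$ that maximizes $\dfrac{f(X\cup P_v)-f(X)}{|P_v\setminus X|}$, and set $X\leftarrow X\cup P_v$.
>
> **Output** The best of the $n$ final sets.

Every set formed by the algorithm is feasible. To bound the distances, we use the familiar argument that shows that a graph of radius $r$ has at least $2r$ nodes.

**Lemma 2.** *Let $H$ be a connected graph with $h$ nodes, radius $r\ge1$ and a center $u$. Then the distances from $u$ in $H$ sum to at most $r(h-r)$.*

**Proof.** Let level $i$ be the set of nodes at distance $i$ from $u$ in $H$. Levels $0,\dots,r$ are nonempty. Suppose that some level $i$ with $1\le i<r$ consists of a single node $w$, and let $u'$ follow $u$ on a shortest path to $w$. A node of level $j\ge i$ has a shortest path from $u$ through $w$, so it is within distance $j-1\le r-1$ of $u'$. A node of level $j<i$ is within distance $j+1\le r-1$ of $u'$. This contradicts the radius being $r$.

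Each of the levels $1,\dots,r-1$ therefore has at least two nodes, and

$$rh-\sum_v d_H(u,v)=\sum_v\big(r-d_H(u,v)\big)\ \ge\ r+2\sum_{i=1}^{r-1}(r-i)=r^2.\qquad\square$$

**Theorem 3.** *If $r_{\rm OPT}\ge1$, Algorithm 2 returns a set of value at least $(1-e^{-1/r_{\rm OPT}})z^*$. If $r_{\rm OPT}=0$, it returns an optimal solution.*

**Proof.** If $r_{\rm OPT}=0$, the run rooted at the only node of $V^*$ is optimal. Otherwise, put $r=r_{\rm OPT}$ and consider the run rooted at a center $u$ of the subgraph induced by $V^*$. Let $D=\sum_{v\in V^*}d(u,v)$. Distances in $G$ are at most those in the subgraph, so Lemma 2 gives $0<D\le r(k-r)$. Since $f(X)$ never decreases, we may assume that $\Delta(X)>0$ throughout the run. In particular, $V^*\setminus X$ is never empty.

As long as $|X|\le k-r$, every $v\in V^*\setminus X$ is a candidate, because $|P_v\setminus X|\le d(u,v)\le r$. So the loop continues. Suppose that the chosen path adds $a$ nodes at ratio $\rho\ge0$, and produces $X'$. Then, for all $v\in V^*$,

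$$f(v\mid X)\le f(X\cup P_v)-f(X)\le\rho\,d(u,v).$$

Lemma 1 gives $\Delta(X)\le\rho D$, and hence

$$\Delta(X')=\Delta(X)-a\rho\le(1-a/D)\,\Delta(X)\le e^{-a/D}\Delta(X).$$

Thus (2) holds with $D$ in place of $kr$, up to and including the first set $X$ with $|X|-1\ge k-r$. That set satisfies $\Delta(X)\le z^*e^{-(k-r)/D}\le z^*e^{-1/r}$. □

**Complexity:** An iteration again takes $O(nN)$ time, and there is one run per root. The total is $O(kn^2N)$, a factor $k$ below the bound for the Bounded Radius Algorithm.

## 5. The approximation bounds and a comparison with the proof of Hochbaum and Rao

The proof in [5] is the only earlier proof of (1) that we know. It has five steps:

1. Bound from below the number $k'$ of iterations.
2. Form an auxiliary instance whose items are the root-to-leaf paths. For a submodular objective, this requires a new function that must itself be shown to be submodular.
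3. Invoke the $1-1/e$ theorem of [2,3] for that instance.
4. Compare the best $k'$ paths with the best $k'$ nodes.
5. Compare the best $k'$ nodes with the best $k$ nodes by averaging, and the latter with $V^*$.

The proof of Theorem 1 replaces these steps with the invariant (2) and the concavity of $1-e^{-x}$. The invariant is no longer than the usual proof of the theorem invoked in step 3 alone. Cervenjak et al. [7, Lemma 3.3] also apply the greedy recurrence directly. They do so for a different algorithm, which adds subtrees and may exceed the budget, and their analysis requires partitioning the optimal tree.

We next compare the factors. Let $r=r_{\rm OPT}\ge1$. Concavity, together with $e^{1/r}>1+1/r$ and $r<k$, gives

$$1-e^{-1/r}\ \ge\ \frac{1-1/e}{r}\ >\ \max\left\{\Big(1-\frac1e\Big)\Big(\frac1r-\frac1k\Big),\ \frac1{cr}\right\},\qquad 1-e^{-1/r}>\frac1{r+1}\ge\frac1k .$$

The factor of Theorem 3 is therefore strictly larger than those of [1] and [5]. For example, with $r=2$ and $k=6$, the factor (1) is about $0.21$, and that of Theorem 3 is about $0.39$.

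## 6. Generalization to monotone submodular set functions

Now let $f:2^V\to\mathbb R$ be given by a value oracle. Assume that $f(\emptyset)=0$, that $f$ is nondecreasing, and that $f$ is *submodular*:

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\quad\text{for all }X,Y\subseteq V.$$

The feasible sets and the algorithms are unchanged.

**Theorem 4.** *Theorems 1, 2 and 3 hold for every such function $f$.*

**Proof.** Only Lemma 1 needs to be checked. For $X\subseteq Y$ we have $f(v\mid Y)\le f(v\mid X)$. If $v\in Y$, this follows from monotonicity. Otherwise, it is submodularity applied to $X\cup\{v\}$ and $Y$. Writing $V^*=\{v_1,\dots,v_h\}$, we obtain

$$\Delta(X)\le f(X\cup V^*)-f(X)=\sum_{i=1}^h f\big(v_i\mid X\cup\{v_1,\dots,v_{i-1}\}\big)\le\sum_{i=1}^h f(v_i\mid X).\qquad\square$$

The Greedy Path Algorithm, the Bounded Radius Algorithm and Algorithm 2 make $O(kn)$, $O(k^2n^2)$ and $O(kn^2)$ oracle calls, respectively. If exactly $k$ nodes are required, as in the submodular formulation of [5], adjacent nodes can be added to the output one at a time without lowering its value.

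## References

[1] F. Vandin, E. Upfal, B.J. Raphael, Algorithms for detecting significantly mutated pathways in cancer, J. Comput. Biol. 18 (3) (2011) 507–522.

[2] G.L. Nemhauser, L.A. Wolsey, M.L. Fisher, An analysis of approximations for maximizing submodular set functions I, Math. Program. 14 (1) (1978) 265–294.

[3] D.S. Hochbaum, A. Pathria, Analysis of the greedy approach in problems of maximum $k$-coverage, Nav. Res. Logist. 45 (6) (1998) 615–627.

[4] U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (4) (1998) 634–652.

[5] D.S. Hochbaum, X. Rao, Approximation algorithms for connected maximum coverage problem for the discovery of mutated driver pathways in cancer, Inf. Process. Lett. 158 (2020) 105940.

[6] T.-W. Kuo, K.C.-J. Lin, M.-J. Tsai, Maximizing submodular set function with connectivity constraint: theory and application to networks, IEEE/ACM Trans. Netw. 23 (2) (2015) 533–546.

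[7] P. Cervenjak, J. Gan, N. Kakimura, S.W. Umboh, A. Wirth, A radius-sensitive approximation algorithm for connected submodular maximization, in: Proc. 25th International Conference on Autonomous Agents and Multiagent Systems (AAMAS), 2026, arXiv:2605.30053.

[8] L.A. Wolsey, Maximising real-valued submodular functions: primal and dual heuristics for location problems, Math. Oper. Res. 7 (3) (1982) 410–425.

[9] S. Khuller, A. Moss, J. Naor, The budgeted maximum coverage problem, Inf. Process. Lett. 70 (1) (1999) 39–45.
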